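# Sharp Limits to the Non-Universality of Perceptrons with Random Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** With random labels, the minimum training loss of an unregularized linear classifier on a Gaussian mixture is known to equal the single-Gaussian value when the clouds share a covariance, or when the loss is quadratic. We ask how far, and in which direction, it can move otherwise. For a convex margin loss, consider the single-Gaussian training loss as a function of $p/n$, the number of parameters per sample. We prove that the loss of every mixture of $o(n)$ Gaussians, with arbitrary means and arbitrary invertible covariances, lies asymptotically between the convex and concave envelopes of this curve. Both envelopes are attained. For the logistic and squared hinge losses we prove that the curve is strictly concave. For these losses no mixture is harder to fit than a single Gaussian, and the easiest mixtures leave a fraction $1-2p/n$ of the loss of the zero predictor.

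## I. Introduction

Fitting random labels is a classical test of the capacity of a perceptron [1, 2]. Cover showed that the threshold for a perfect fit is the same for all data in general position. Gerace, Krzakala, Loureiro, Stephan and Zdeborová [3] found that the training loss beyond this threshold is also remarkably insensitive to the data. Without regularization, a mixture of Gaussians with a common covariance has the same limiting loss as isotropic Gaussian data. For the square loss the covariances may even differ, a property they call *strong universality*.

The same work shows that strong universality does not extend to all losses. Its counterexample, a tuned mixture of two clouds, deviates only slightly from the Gaussian curve. This raises a question: *over all Gaussian mixtures, what are the smallest and the largest possible training losses?*

The known asymptotic formulas treat one mixture at a time, through equations that couple all its covariances. We show that the extremal question can be answered from the single-Gaussian curve alone.

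### Summary of main results

a) For convex margin losses, the training loss of any mixture lies between the convex and concave envelopes of the single-Gaussian curve, and both bounds are attained (Theorem 1). The number of clouds may be any $o(n)$. No bound on the means or condition numbers is needed.

b) A loss is strongly universal exactly when its curve is a straight line. This holds for the square loss and fails for every nonincreasing loss. For the latter, the Gaussian prediction can be wrong by an arbitrarily large factor near the capacity threshold (Theorem 2).

c) For the logistic and squared hinge losses the curve is strictly concave (Theorem 3). The Gaussian prediction is then the exact worst case over all mixtures.

### Further related work

*Gaussian mixtures and universality —* Exact asymptotics for a fixed number of clouds were proved in [4]. Pesce et al. [5] extended the results of [3], including strong universality of the square loss, to labels given by a teacher. Other mechanisms for the failure of Gaussian universality are characterized in [6–8]. These works compute the limit for a given model or decide whether it is Gaussian. We know of no earlier sharp bound over the class of mixtures.

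*Logistic regression —* Random labels are the global null hypothesis of logistic regression. For a Gaussian design, Sur, Chen and Candès [9] showed that the likelihood-ratio statistic for one coefficient is a rescaled chi-square. Their plot of the rescaling constant is increasing in $p/n$, which we prove as a by-product. Worst-case bounds over designs and true parameters, in which a factor $\log(n/p)$ appears, are studied in [10].

*Conic geometry —* Our probabilistic tools are the conic kinematic formula [11] and its approximate form [12], extended to many cones in [13]. Kinematic formulas for polyhedral cones distorted by invertible linear maps appear in [14]. Lemma 2 is a version of these, and we do not claim it as new. The step from cones to losses is a fixed-point argument, borrowed in spirit from general equilibrium theory [15].

## II. Setting, notation, and asymptotic formulas

The inputs $x_1,\dots,x_n\in\mathbb R^p$ are drawn independently from
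$$\sum_{c=1}^K\pi_c\,\mathcal N(\mu_c,\Sigma_c),\qquad \Sigma_c\succ0,\qquad K=o(n).\tag{1}$$
All parameters may depend on $n$. The labels $y_i$ are independent uniform signs, independent of the inputs. We study
$$\widehat{\mathcal R}_n=\inf_{\theta\in\mathbb R^p}\frac1n\sum_{i=1}^n\phi(y_i\,\theta^\top x_i)\qquad\text{as}\qquad \frac pn\to h=\frac1\alpha .$$

Throughout, $\phi:\mathbb R\to[0,\infty)$ is convex, has infimum $0$, grows at most exponentially, and is differentiable at $0$ with $\phi'(0)<0$. We write $\phi_0=\phi(0)$. There are two cases:

- $\phi$ is **nonincreasing**, like the logistic loss $\log(1+e^{-v})$, the hinge $(1-v)_+$ and the squared hinge $\frac12(1-v)_+^2$. We set $h_*=1/2$.
- $\phi$ is **coercive**, like the square loss $\frac12(1-v)^2$. We set $h_*=1$.

For $h>h_*$ the loss vanishes with high probability, so we assume $0<h<h_*$.

Let $Z\sim\mathcal N(0,1)$, and write $\|\cdot\|$ for the $L^2$ norm of random variables. The **Gaussian curve** is
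$$\mathcal E(h)=\inf\Big\{\mathbb E\,\phi(V):\ \sigma\ge0,\ \|V-\sigma Z\|\le\sigma\sqrt h\Big\},\qquad 0\le h<h_*,\tag{2}$$
where $V$ ranges over random variables jointly distributed with $Z$. We complete it by $\mathcal E(h_*)=0$.

**Proposition 1 (A single Gaussian).** *If $x_i\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, then $\widehat{\mathcal R}_n\to\mathcal E(h)$ in probability.*

This is a variational form of the known Gaussian asymptotics [3, 9, 16]. A short proof under our assumptions is in Appendix B.

We denote by $\underline{\mathcal E}$ the largest convex function below $\mathcal E$ on $[0,h_*]$, and by $\overline{\mathcal E}$ the smallest concave function above it.

## III. The main theoretical results: from a single Gaussian to all mixtures

### A. The two envelopes

**Theorem 1 (Sharp bounds for mixtures).** *For every sequence of mixtures (1) and every $\varepsilon>0$, with probability tending to one,*
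$$\underline{\mathcal E}(h)-\varepsilon\ \le\ \widehat{\mathcal R}_n\ \le\ \overline{\mathcal E}(h)+\varepsilon .$$
*Each of $\underline{\mathcal E}(h)$ and $\overline{\mathcal E}(h)$ is the limit in probability of $\widehat{\mathcal R}_n$ for some sequence of mixtures of two centred clouds with diagonal covariances.*

*Proof sketch —* Suppose first that each cloud may rescale $\theta$ by its own positive factor. Requiring loss $\mathcal E(\eta_c)$ on a cloud of $m_c$ samples is then a conic constraint, which uses up about $m_c\eta_c$ dimensions. Whatever the covariances, these constraints can be met together when $\sum_c m_c\eta_c$ is below $p$, and not when it is above. Jensen's inequality gives the lower bound.

For the upper bound, all clouds must use the same factor. We transfer dimensions to the clouds whose margins are too large for their target loss. Brouwer's theorem provides an allocation $(\eta_c)$ at which the factors agree. The total loss is then at most an average of the values $\mathcal E(\eta_c)$. The full proof is in Appendix C. ∎

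### B. Which losses are strongly universal?

Call $\phi$ *strongly universal* if $\widehat{\mathcal R}_n\to\mathcal E(h)$ for every $h\in(0,h_*)$ and every sequence of mixtures (1).

**Theorem 2 (Criterion for strong universality).** *A loss is strongly universal if and only if $\mathcal E(h)=\phi_0(1-h/h_*)$ on $[0,h_*]$. No nonincreasing loss has this property. Indeed, for such a loss and $0<h<1/2$,*
$$\underline{\mathcal E}(h)\le\phi_0(1-2h),\qquad \mathcal E(h)\ge\frac{\phi_0}{5\sqrt{\log\frac{2}{1-2h}}}.\tag{3}$$

*Proof.* The chord from $(0,\phi_0)$ to $(h_*,0)$ lies between the two envelopes, as does $\mathcal E$. The envelopes therefore coincide exactly when $\mathcal E$ is this chord, and Theorem 1 gives the criterion. The same remark gives the first inequality in (3). The second is proved in Appendix A, and shows that $\mathcal E(h)/(1-2h)\to\infty$ as $h\uparrow1/2$. ∎

For the square loss $\mathcal E(h)=(1-h)/2$, which recovers the strong universality found in [3].

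### C. The logistic and squared hinge losses

**Theorem 3 (A single Gaussian is the hardest mixture).** *For the logistic and squared hinge losses, $\mathcal E$ is strictly concave on $[0,1/2)$. Consequently, for every $\alpha>2$ and every sequence of mixtures (1),*
$$\phi_0\Big(1-\frac2\alpha\Big)-o_{\mathbb P}(1)\ \le\ \widehat{\mathcal R}_n\ \le\ \mathcal E(1/\alpha)+o_{\mathbb P}(1).$$
*The two bounds are distinct, and both are attained.*

*Proof sketch —* A failure of strict concavity would give a local minimum, in $\sigma$, of the Lagrangian of (2). At a stationary point, the second derivative of this Lagrangian is proportional to an explicit covariance. We show that this covariance is always negative. The full proof is in Appendix D. ∎

## IV. Examples and consequences

*Two concentric clouds —* The lower bound in Theorem 3 can be approached by mixtures whose weights and scales do not depend on $n$. Take $\mathcal N(0,I)$ with weight $\pi<2h$ and $\mathcal N(0,\delta^2I)$ with weight $1-\pi$. With high probability, some unit vector separates the first cloud with a fixed margin $\kappa>0$ [2, 17]. Multiplying this vector by $\delta^{-1/2}$ gives
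$$\widehat{\mathcal R}_n\le\pi\,\phi(\kappa\delta^{-1/2})+(1-\pi)\,\mathbb E\phi(\delta^{1/2}Z)+o_{\mathbb P}(1).$$
The deterministic part tends to $\phi_0(1-2h)$ as $\delta\to0$ and then $\pi\to2h$. The classifier memorizes about $2p$ samples and ignores the others.

*The hinge loss —* Concavity is not automatic. For the hinge, the choice $\sigma=h^{1/4}$, $V=\sigma(Z+\sqrt h)$ in (2) gives
$$\mathcal E(h)\le1-h^{3/4}+\mathbb E(V-1)_+<1-2h\le\overline{\mathcal E}(h)$$
for small $h$, because $\mathbb E(V-1)_+=o(h)$. At large $\alpha$, some mixtures are therefore strictly harder than a single Gaussian. By (3), near $\alpha=2$ some are much easier.

*A remark on the likelihood ratio —* For the logistic loss, $\Lambda_n=2n(\log2-\widehat{\mathcal R}_n)$ is the likelihood-ratio statistic of the global null. Wilks' theorem would suggest $\Lambda_n/p\approx1$. Let $w(h)>1$ be the rescaling constant of [9]. Appendix D shows that $w$ is strictly increasing and equals $-2\mathcal E'$ almost everywhere. Theorem 3 thus gives the sharp bounds
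$$\frac1h\int_0^hw(\eta)\,d\eta-o_{\mathbb P}(1)\ \le\ \frac{\Lambda_n}{p}\ \le\ 4\log2+o_{\mathbb P}(1).$$
Every mixture inflates the statistic, a single Gaussian inflates it least, and the factor never exceeds $4\log 2\approx2.77$.

## V. Conclusion

Unequal covariances affect the unregularized random-label loss by no more than an uneven sharing of the $p$ parameters among the clouds would. The size and direction of the effect are therefore set by the shape of the Gaussian curve. For logistic regression, that curve is a sharp upper bound even where universality fails.

Our results do not cover finite regularization or a number of clouds proportional to $n$. We also leave open whether a non-quadratic coercive loss can have a straight Gaussian curve.

## Appendix A: The Gaussian curve

**Lemma 1.** *The function $\mathcal E$ is nonincreasing and is continuous on $[0,h_*)$. It satisfies $\mathcal E(0)=\phi_0>\mathcal E(h)$ for $h>0$. The infimum in (2) is attained with $V$ a function of $Z$.*

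*Proof.* Monotonicity is clear, and $\mathcal E(0)=\phi_0$ by Jensen's inequality. For $V=\sigma(Z+\sqrt h)$, the derivative of $\mathbb E\phi(V)$ at $\sigma=0$ is $\phi'(0)\sqrt h<0$. Hence $\mathcal E(h)<\phi_0$.

Let $a$ be $-Z$ clipped to $[0,M]$ in the nonincreasing case, and to $[-M,M]$ in the coercive case. Then $-\mathbb E[aZ]\ge\|a\|^2$, and $\|a\|^2\uparrow h_*$ as $M\to\infty$. By Cauchy–Schwarz, every feasible pair satisfies
$$-\mathbb E[aV]\ge\sigma\|a\|\big(\|a\|-\sqrt h\big).\tag{A1}$$
In both cases $-aV\le C_M(1+\phi(V))$. So $\sigma$ is bounded on feasible pairs with $\mathbb E\phi(V)\le\phi_0$, locally uniformly in $h\in[0,h_*)$.

Replacing $V$ by $\mathbb E[V\mid Z]$ preserves feasibility and does not increase the loss. Attainment follows from weak compactness in $L^2$ and weak lower semicontinuity of $V\mapsto\mathbb E\phi(V)$.

Let $0<h_1<h_2<h_*$, let $(V,\sigma)$ be optimal for $h_2$, and put $\lambda=\sqrt{h_1/h_2}$. Then $(\lambda V+(1-\lambda)\sigma Z,\sigma)$ is feasible for $h_1$, so
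$$\mathcal E(h_1)\le\mathcal E(h_2)+(1-\lambda)\,\mathbb E\phi(\sigma Z).$$
This gives continuity on $(0,h_*)$. Continuity at $0$ follows from $\phi(v)\ge\phi_0+\phi'(0)v$ and $|\mathbb EV|\le\sigma\sqrt h$. ∎

*Proof of the second inequality in (3).* Take $M^2=2\log\frac2{1-2h}$, so that $M>1$. Then
$$\|a\|^2=\frac12-\int_M^\infty2z\,\mathbb P(Z>z)\,dz\ge\frac12-e^{-M^2/2}=h,$$
and (A1) gives $\mathbb E[aV]\le0$. Since $\phi\geq0$ and $0\le a\le M$, we have $\phi(V)\ge(a/M)(\phi_0+\phi'(0)V)$. Therefore $\mathcal E(h)\ge\phi_0\,\mathbb E[a]/M$. Finally, $\mathbb E[a]\ge\mathbb E\min(Z_+,1)>0.3>\sqrt2/5$. ∎

## Appendix B: Counting dimensions

For a closed convex cone $C\subset\mathbb R^m$ and $g\sim\mathcal N(0,I_m)$, define the **cost**
$$d(C)=\mathbb E\operatorname{dist}(g,C)^2 .$$
It equals $m$ minus the statistical dimension of $C$, and it is additive over products.

### 1. Conic constraints do not see the covariances

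We use two published facts. In both, $Q$ is a Haar orthogonal matrix.

**(F1)** [11, Section 6.5; 13, Appendix C]. A closed convex cone $C\subset\mathbb R^p$ has intrinsic volumes $\nu_0(C),\dots,\nu_p(C)\ge0$, which sum to one. A $k$-dimensional subspace has $\nu_k=1$. The alternating sum $e(C)=\sum_k(-1)^k\nu_k(C)$ vanishes unless $C$ is a subspace. For $k\ge1$,
$$\mathbb E\,\nu_k(C\cap QC')=\sum_{j=k}^p\nu_j(C')\,\nu_{p+k-j}(C).$$

**(F2)** [12, Theorem I]. Let $C\subset\mathbb R^n$ be a closed convex cone and $L$ a $p$-dimensional subspace. If $d(C)\le p-\varepsilon n$, then $C\cap QL\ne\{0\}$. If $d(C)\ge p+\varepsilon n$, then $C\cap QL=\{0\}$. Each statement fails with probability at most $4e^{-\varepsilon^2n/8}$.

**Lemma 2.** *Let $p<n=\sum_cm_c$. Let $G_c$ be independent $m_c\times p$ standard Gaussian matrices, $A_c$ invertible $p\times p$ matrices, and $C_c\subset\mathbb R^{m_c}$ closed convex cones. Put*
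$$T=\{\theta:\ G_cA_c\theta\in C_c\text{ for all }c\}.$$
*If $\sum_cd(C_c)\le p-\varepsilon n$, then $T\ne\{0\}$. If $\sum_cd(C_c)\ge p+\varepsilon n$, then $T=\{0\}$. Each statement fails with probability at most $4e^{-\varepsilon^2n/8}$.*

*Proof.* When all $A_c=I$, the stacked matrix is injective and has a uniformly distributed range, so (F2) applies. It remains to show that $\mathbb P(T=\{0\})$ does not depend on the $A_c$.

By (F1), $e(C)$ is $(-1)^{\dim C}$ for a subspace and $0$ otherwise. It is thus invariant under invertible linear maps. Let $L_j$ be a fixed $j$-dimensional subspace. Applying (F1) to $AC$ and $C'$, and using $\sum_k\nu_k=1$ for the term $k=0$, we obtain
$$\mathbb E\,e(C\cap A^{-1}QC')=\sum_j\nu_j(C')\,\mathbb E\,e(C\cap A^{-1}QL_j).\tag{B1}$$

Now $T=\bigcap_cA_c^{-1}T_c$, where the cones $T_c=\{\theta:G_c\theta\in C_c\}$ are independent and rotation invariant in law. We may replace them by $Q_cT_c$ with independent Haar matrices $Q_c$. Condition on the $T_c$ and apply (B1) to each in turn. The subspaces $A_c^{-1}Q_cL_{j_c}$ almost surely intersect in dimension $(p-\sum_c(p-j_c))_+$. Hence $\mathbb E\,e(T)$ does not depend on the $A_c$.

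Likewise, the largest subspace contained in $T$ almost surely has dimension $(p-\sum_c\operatorname{codim}(C_c\cap-C_c))_+$. If this number is positive, then $T\ne\{0\}$ almost surely, for all $A_c$. If it is zero, then $e(T)=\mathbf 1\{T=\{0\}\}$ almost surely. ∎

### 2. The cost of a given loss

For $0<t<\phi_0$, let
$$S_m(t)=\Big\{v\in\mathbb R^m:\ \frac1m\sum_i\phi(v_i)\le t\Big\}.$$
This set is nonempty, closed and convex, and it does not contain $0$. Its recession cone $R_m$ is $\mathbb R^m_+$ in the nonincreasing case and $\{0\}$ in the coercive case. In both cases $d(R_m)=h_*m$. By [18, Theorem 9.6], the closed cone generated by $S_m(t)$ is
$$C_m(t)=R_m\cup\bigcup_{r>0}rS_m(t).\tag{B2}$$
For $y\in\{\pm1\}^m$, let $C_m(t,y)$ be the closure of $C_m(t)+\mathbb Ry$. Call $y$ *$\varepsilon$-balanced* if $|\sum_iy_i|\le\varepsilon m$.

**Lemma 3.** *Fix $\eta\in(0,h_*)$, $t\in(0,\phi_0)$ and $\varepsilon\in(0,1)$, and let $m\to\infty$.*

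*(a) If $t>\mathcal E(\eta)$, then $d(C_m(t))\le(\eta+o(1))m$.*

*(b) If $t<(1-\varepsilon)\mathcal E(\eta)$, then $d(C_m(t,y))\ge((1-\varepsilon)\eta-o(1))m$, uniformly over $\varepsilon$-balanced $y$.*

*Proof.* (a) Let $(V(Z),\sigma)$ be optimal for $\eta$. Then $\sigma>0$, because $\mathcal E(\eta)<\phi_0$. By the law of large numbers, the vector $v=(V(g_i))_i$ lies in $S_m(t)$ with high probability, and $|g-v/\sigma|^2/m\le\eta+o_{\mathbb P}(1)$. The variables $\operatorname{dist}(g,C_m(t))^2/m\le|g|^2/m$ are uniformly integrable, so the bound passes to expectations.

(b) Each of the two label classes has at least $(1-\varepsilon)m/2$ elements. Let $W$ be the larger of the two quadratic Wasserstein distances between $\mathcal N(0,1)$ and the empirical law of the $g_i$ in a class. Then $W\to0$ in probability, uniformly in $y$. Given $g$, couple $Z$ with indices $I_+,I_-$, uniform on the two classes, so that $\|Z-g_{I_\pm}\|\le W$.

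Take $v\in S_m(t)$, $r>0$ and $a\in\mathbb R$. Put $u=g-rv-ay$ and $V=(v_{I_+}+v_{I_-})/2$. Convexity and $\phi\ge0$ give $\mathbb E\phi(V)\le t/(1-\varepsilon)<\mathcal E(\eta)$. Thus $(V,1/r)$ is infeasible for $\eta$. The terms in $a$ cancel between the two classes, so
$$\sqrt\eta<\|Z-rV\|=\frac12\Big\|\sum_\pm(Z-g_{I_\pm}+u_{I_\pm})\Big\|\le W+\frac{|u|}{\sqrt{(1-\varepsilon)m}} .$$
The points $rv+ay$ are dense in $C_m(t,y)$. Hence $\operatorname{dist}(g,C_m(t,y))^2\ge(1-\varepsilon)m(\sqrt\eta-W)_+^2$, and we take expectations. ∎

### 3. Proof of Proposition 1

The vector of margins is $G\Sigma^{1/2}\theta$, with $G$ standard Gaussian. Since $h<h_*$, Lemma 2 shows that with high probability it lies in $R_n$ only for $\theta=0$.

Let $\eta<h$ and $\mathcal E(\eta)<t<\phi_0$. Lemmas 2 and 3(a) give a $\theta\ne0$ with margins in $C_n(t)$. By (B2), a multiple of $\theta$ has loss at most $t$.

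Now let $h<\eta<h_*$ and $0<t<\mathcal E(\eta)$. Since $C_n(t)\subset C_n(t,y)$, Lemma 2 and Lemma 3(b) with small $\varepsilon$ show that no $\theta$ has loss at most $t$. Continuity of $\mathcal E$ completes the proof. ∎

## Appendix C: From a single Gaussian to all mixtures

We prove Theorem 1. Condition on the labels and on the cloud of each sample, and discard empty clouds. Cloud $c$ has $m_c=\rho_cn$ samples and label vector $y^c$. Its vector of margins is
$$G_c\Sigma_c^{1/2}\theta+(\mu_c^\top\theta)\,y^c,$$
where the $G_c$ are independent standard Gaussian matrices. Let $L_c(\theta)$ be the average loss on this cloud. The objective is $\sum_c\rho_cL_c(\theta)$.

For fixed $m_0$, the clouds with $m_c<m_0$ have total weight at most $Km_0/n\to0$.

### 1. The lower bound

We may assume $\underline{\mathcal E}(h)>0$. Let $\ell(\eta)=\ell_0-\beta\eta$ be a supporting line of $\underline{\mathcal E}$ at $h$. Then $\ell\le\mathcal E$ on $[0,h_*]$, which implies $\beta>0$ and $\ell_0\le\min(\phi_0,\beta h_*)$.

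Fix a small $\varepsilon>0$ and consider the grid $\varepsilon\mathbb Z\cap(0,\phi_0)$. For $t$ in this grid, put
$$\eta_t=\frac1\beta\Big(\ell_0-\varepsilon-\frac t{1-\varepsilon}\Big)_+<h_* .$$
If $\eta_t>0$, then $\mathcal E(\eta_t)\ge\ell(\eta_t)>t/(1-\varepsilon)$, and Lemma 3(b) applies. So there is an $m_0$ such that $d(C_m(t,y))/m\ge\eta_t-2\varepsilon$ for all $m\ge m_0$, all grid points $t$ and all $\varepsilon$-balanced $y$. Rearranging,
$$t\ge\ell_0-\beta\,\frac{d(C_m(t,y))}m-C\varepsilon,\tag{C1}$$
where $C$ depends only on $\phi_0$ and $\beta$.

Call a cloud *good* if $m_c\ge m_0$ and $y^c$ is $\varepsilon$-balanced. The unbalanced clouds have total weight at most $\sum_c|\sum_iy_i^c|/(\varepsilon n)$, whose mean over the labels is at most $\sqrt{K/n}/\varepsilon$. The good clouds therefore have total weight $1-o_{\mathbb P}(1)$.

Given $\theta\ne0$, assign a cone $C_c$ to each cloud:

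- If $c$ is good and $L_c(\theta)<\phi_0-\varepsilon$, let $t_c$ be the next grid point above $L_c(\theta)$ and take $C_c=C_{m_c}(t_c,y^c)$.
- Otherwise take $C_c=\mathbb R^{m_c}$, which has cost zero.

In both cases $G_c\Sigma_c^{1/2}\theta\in C_c$. There are at most $(1+\phi_0/\varepsilon)^K=e^{o(n)}$ possible assignments. By Lemma 2 and a union bound, with high probability every assignment arising from some $\theta\ne0$ satisfies $\sum_cd(C_c)<p+\varepsilon n$.

Every good cloud satisfies $L_c(\theta)\ge\ell_0-\beta d(C_c)/m_c-(C+1)\varepsilon$. This follows from (C1) in the first case and from $\ell_0\le\phi_0$ in the second. Summing over the clouds gives, uniformly in $\theta\ne0$,
$$\sum_c\rho_cL_c(\theta)\ge\ell(h)-(C+1+\beta)\varepsilon-o_{\mathbb P}(1).$$
At $\theta=0$ the loss is $\phi_0\ge\ell(h)$. Since $\ell(h)=\underline{\mathcal E}(h)$, the lower bound follows.

### 2. The upper bound

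Restrict $\theta$ to a subspace of dimension $p'=p-K$ orthogonal to all the means. In coordinates on this subspace, the margins of cloud $c$ are $X_c\theta$, where $X_c=G_cA_c$ is as in Lemma 2 with $p'$ in place of $p$.

Let $\ell(\eta)=\ell_0-\beta\eta$ now be a supporting line of $\overline{\mathcal E}$ at $h$. Then $\ell\ge\mathcal E$, and $\beta\ge0$ because $\ell(0)\ge\phi_0\ge\ell(h)$.

Say that $(\theta,r)$ **certifies level $t$ on cloud $c$** if either $r>0$ and $L_c(\theta/r)\le t$, or $r=0$ and $X_c\theta\in R_{m_c}$. These pairs form a convex cone, because $L_c$ is convex and adding an element of $R_{m_c}$ to the margins does not increase the loss. The cone grows with $t$.

**Step 1: allocations.** Fix a small $\varepsilon>0$ such that $h_*/\varepsilon$ is an integer, and define the nonempty polytope
$$\Delta=\Big\{\eta\in[0,h_*]^K:\ \sum_c\rho_c\eta_c=h-3\varepsilon\Big\}.$$
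Let $\Gamma$ be the set of points of $(\varepsilon\mathbb Z\cap[0,h_*])^K$ at sup-norm distance less than $\varepsilon$ from $\Delta$. It has $e^{o(n)}$ elements. For each grid value $z\in(0,h_*)$, fix $t(z)$ with
$$\mathcal E(z)<t(z)<\min(\phi_0,\mathcal E(z)+\varepsilon).$$
To $\zeta\in\Gamma$ associate the cones
$$C_c^\zeta=\begin{cases}\mathbb R^{m_c}&\text{if }\zeta_c=0,\\ C_{m_c}(t(\zeta_c))&\text{if }0<\zeta_c<h_*,\\ R_{m_c}&\text{if }\zeta_c=h_*.\end{cases}$$
Apply Lemma 3(a) to the large clouds and the bound $d(C_c^\zeta)\le m_c$ to the small ones. Uniformly in $\zeta$, for large $n$,
$$\sum_cd(C_c^\zeta)\le(h-2\varepsilon+o(1))n\le p'-\varepsilon n .$$
By Lemma 2 and a union bound, the following hold with high probability:

- For every $\zeta\in\Gamma$ there is a $\theta^\zeta\ne0$ with $X_c\theta^\zeta\in C_c^\zeta$ for all $c$.
- No $\theta\ne0$ has $X_c\theta\in R_{m_c}$ for all $c$. This uses $h<h_*$.

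The rest of the argument is deterministic.

**Step 2: a scale for each cloud.** For $\zeta\in\Gamma$, define $r^\zeta\in\mathbb R_+^K$ as follows.

- If $\zeta_c=h_*$, set $r_c^\zeta=0$.
- If $0<\zeta_c<h_*$, use (B2) to choose $r_c^\zeta$ such that $(\theta^\zeta,r_c^\zeta)$ certifies level $t(\zeta_c)$ on cloud $c$.
- Give all clouds with $\zeta_c=0$ one common positive value. Choose it larger than all other coordinates, and large enough that $L_c(\theta^\zeta/r_c^\zeta)\le\phi_0+\varepsilon$ on these clouds.

In every case $(\theta^\zeta,r_c^\zeta)$ certifies level $\ell(\zeta_c)+\varepsilon$ on cloud $c$. Moreover $r^\zeta\ne0$, by the second conclusion of Step 1.

**Step 3: interpolation.** For $\eta\in\Delta$, let $(\theta(\eta),r(\eta))$ be the average of the pairs $(\theta^\zeta,r^\zeta)$ with weights proportional to $(\varepsilon-|\eta-\zeta|_\infty)_+$. The nearest grid point has positive weight, so this map is well defined and continuous, and $r(\eta)\ne0$. It has three properties:

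1. $(\theta(\eta),r_c(\eta))$ certifies level $\ell(\eta_c)+(1+\beta)\varepsilon$ on cloud $c$.
2. If $\eta_c=h_*$, then $r_c(\eta)=0$.
3. If $\eta_c=0$, then $r_c(\eta)=\max_{c'}r_{c'}(\eta)$.

The first holds by convexity. The other two hold because, when $\eta_c\in\{0,h_*\}$, every $\zeta$ with positive weight has $\zeta_c=\eta_c$.

**Step 4: equalizing the scales.** Let $\Pi$ be the projection onto $\Delta$ for the inner product with weights $\rho_c$. By Brouwer's theorem, the map $\eta\mapsto\Pi(\eta+r(\eta))$ has a fixed point $\eta^*$. Writing $r^*=r(\eta^*)$, this means
$$\sum_c\rho_c\,r_c^*\,(\eta_c-\eta_c^*)\le0\qquad\text{for all }\eta\in\Delta.\tag{C2}$$

Suppose that $r_c^*>r_{c'}^*$. Property 2 gives $\eta_c^*<h_*$, and property 3 gives $\eta_{c'}^*>0$. For small $s>0$ we can then add $s/\rho_c$ to $\eta_c^*$ and subtract $s/\rho_{c'}$ from $\eta_{c'}^*$ without leaving $\Delta$. This contradicts (C2).

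All coordinates of $r^*$ therefore equal one number $\bar r$, which is positive because $r^*\ne0$. By property 1, the single vector $\theta(\eta^*)/\bar r$ has total loss at most
$$\sum_c\rho_c\,\ell(\eta_c^*)+(1+\beta)\varepsilon=\overline{\mathcal E}(h)+(1+4\beta)\varepsilon .$$

### 3. Both bounds are attained

Write $h=\pi_1\eta_1+\pi_2\eta_2$ with $\pi_c,\eta_c>0$ and $\pi_1+\pi_2=1$. Split $p=p_1+p_2$ with $p_c/n\to\pi_c\eta_c$. Take two centred clouds with weights $\pi_c$ and covariances
$$\Sigma_1=\operatorname{diag}(I_{p_1},\delta^2I_{p_2}),\qquad\Sigma_2=\operatorname{diag}(\delta^2I_{p_1},I_{p_2}).$$
Realize all values $\delta\ge0$ with the same underlying Gaussian variables. At $\delta=0$ the problem splits into two single-Gaussian problems.

Suppose $\eta_1,\eta_2<h_*$. By Proposition 1, the loss at $\delta=0$ tends to $\pi_1\mathcal E(\eta_1)+\pi_2\mathcal E(\eta_2)$. By Lemma 2, with high probability the objective has no recession direction, and hence has bounded sublevel sets. The objective is convex and converges locally uniformly as $\delta\to0$, so its minimum is then continuous at $\delta=0$. A sufficiently small deterministic $\delta_n>0$ therefore gives the same limit.

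Suppose instead $\eta_1<h_*<\eta_2$. With high probability the second block has loss zero, by Cover's theorem in the nonincreasing case and by surjectivity in the coercive case. An infimum of continuous functions is upper semicontinuous. Hence a sufficiently small $\delta_n>0$ gives a loss of at most $\pi_1\mathcal E(\eta_1)+o_{\mathbb P}(1)$.

The two envelopes at $h$ are the supremum and the infimum of the values at $h$ of the chords of $\mathcal E$. Since $\mathcal E$ is continuous at $0$ and minimal at $h_*$, the first construction approaches the supremum. For the infimum, the second construction also covers the chords ending at $(h_*,0)$, and the matching lower bound was proved above. A diagonal argument gives sequences attaining both values. ∎

## Appendix D: Concavity of the Gaussian curve

Here $\phi$ is the logistic or the squared hinge loss. We show that for no real $\beta$ does $\mathcal E(\eta)+\beta\eta$ have a local minimum in $(0,1/2)$.

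This implies Theorem 3. Indeed, if $\mathcal E$ were not strictly above one of its chords, then by continuity its difference with that chord would have an interior minimum. So $\mathcal E$ is strictly concave on $[0,1/2)$, and setting $\mathcal E(1/2)=0$ preserves concavity. Hence $\overline{\mathcal E}=\mathcal E$ and $\underline{\mathcal E}(h)=\phi_0(1-2h)$, and Theorem 1 applies.

### 1. Reduction to a covariance inequality

Suppose there is a local minimum at $h$, and let $(V,\sigma)$ be optimal in (2). We have $\sigma>0$ by Lemma 1, and $\mathcal E(h)>0$ by (3). Adding a positive constant to $V$ strictly lowers $\mathbb E\phi(V)$. Thus the constraint in (2) is active, and $\mathcal E(h')<\mathcal E(h)$ for $h'>h$. It follows that $w:=2\beta>0$.

Consider
$$F(V',\sigma')=\mathbb E\phi(V')+\frac w2\,\|Z-V'/\sigma'\|^2 .$$
With $\eta=\|Z-V'/\sigma'\|^2$, we have $F(V',\sigma')\ge\mathcal E(\eta)+\beta\eta$ near $(V,\sigma)$, with equality at $(V,\sigma)$. So $(V,\sigma)$ is a local minimizer of $F$ on $L^2\times(0,\infty)$. Since $F$ is convex in its first argument, $V$ equals the pointwise minimizer $v$, which solves
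$$v+\tau\phi'(v)=\omega,\qquad\omega=\sigma Z,\qquad\tau=\sigma^2/w.\tag{D1}$$
This minimizer is continuous in $\sigma$. Therefore $\sigma$ is a local minimizer of $J(\sigma')=\min_{V'}F(V',\sigma')$.

Put
$$b=-\tau\phi'(v)=v-\omega,\qquad f=v+b,\qquad D=\frac{\tau\phi''(v)}{1+\tau\phi''(v)} .$$
A dot denotes the derivative in $\log\sigma$ at fixed $w$ and $Z$. Differentiation under the expectation is justified because $\phi'$ is Lipschitz and piecewise smooth.

The envelope formula gives $\dot J=-\mathbb E[vb]/\tau$. Since $f^2=\omega^2+4vb$, stationarity yields
$$\mathbb E[vb]=0,\qquad\mathbb E[f^2]=\sigma^2.\tag{D2}$$
From (D1), $\dot v=(1-D)f$ and $\dot b=\dot v-\omega$. Hence
$$N:=-\tau\ddot J=\mathbb E[(1-D)f^2]-\mathbb E[v\omega].$$
Gaussian integration by parts gives $\mathbb E[v\omega]=\sigma^2\mathbb E[1-D]$. Together with (D2),
$$N=-\mathbb E\big[D\,(f^2-\sigma^2)\big].\tag{D3}$$

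We need a second expression. View $b$ and $\omega=v-b$ as functions of $v$, and let $\gamma$ be the $\mathcal N(0,\sigma^2)$ density. Then $v$ has density $\gamma(\omega)\omega'$, where $\omega'=1-b'=1/(1-D)$. Since $\mathbb E[v\omega]=\mathbb E[v^2]$ by (D2),
$$N=\int_{\mathbb R}\big[(v^2b)'+b^2\big]\,\gamma(v-b)\,dv.\tag{D4}$$

A local minimum requires $N\le0$. We show that (D2) forces $N>0$.

### 2. The squared hinge loss

On $\{\omega<1\}$ we have $D=\tau/(1+\tau)$. On $\{\omega>1\}$ we have $D=0$ and $f=\omega$. By (D2) and (D3),
$$N=\frac\tau{1+\tau}\,\mathbb E\big[(\omega^2-\sigma^2)\mathbf 1_{\omega>1}\big]=\frac{\tau}{1+\tau}\,\sigma^2\gamma(1)>0 .$$

### 3. The logistic loss

Here $b=\tau/(1+e^v)$, and $D$ is a strictly decreasing function of $|v|$. Define the odd functions
$$t(v)=\tanh(v/2),\qquad\xi(v)=v+\frac\tau2t(v),\qquad z(v)=v-\frac\tau2t(v).$$
Then $b=\frac\tau2(1-t)$, $\omega=\xi-\tau/2$ and $f=z+\tau/2$. The density of $v$ is an even function times $e^{\xi(v)/(2w)}$. So, given $|v|=u$, the sign of $v$ has mean
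$$T(u)=\tanh\frac{\xi(u)}{2w},$$
and $\mathbb E[vb\mid|v|=u]=\frac\tau2u\,(T(u)-t(u))$. If $w\le1$, this is positive for all $u>0$, contradicting (D2). Thus $w>1$, in agreement with [9]. Equivalently,
$$\sigma^2>\tau.\tag{D5}$$
We distinguish two cases according to $k=\tau^2/(4\sigma^2)=\tau/(4w)$.

**Case $k\le1$.** Let
$$\psi(u)=\mathbb E\big[f^2-\sigma^2\,\big|\,|v|=u\big]=z^2+\tau zT-\frac{\tau^2}4\Big(\frac1k-1\Big).$$
We claim that $\psi$ changes sign once. On $[0,\infty)$, the function $z$ is convex, starts at $0$ and tends to infinity. So there is a $u_0\ge0$ such that $z\le0$ on $[0,u_0]$, while $z$ is positive and increasing afterwards. On $[u_0,\infty)$, $\psi$ therefore increases strictly to infinity.

On $[0,u_0]$ we have $|z|\le\tau t/2\le\tau/2$, and
$$T\ge\tanh(kt)\ge t\tanh k\ge\frac{2|z|}\tau\tanh k .$$
Consequently
$$z^2+\tau zT\le z^2(1-2\tanh k)\le\frac{\tau^2}4(1-2\tanh k)_+\le\frac{\tau^2}4\Big(\frac1k-1\Big).$$
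The last step uses $k\le1$ and $2(1-\tanh k)=4/(e^{2k}+1)\le1/k$. Thus $\psi\le0$ on $[0,u_0]$.

There is hence a $u_1$ such that $\psi\le0$ on $[0,u_1]$ and $\psi>0$ afterwards. Since $\mathbb E\psi(|v|)=0$ by (D2), formula (D3) gives
$$N=\mathbb E\big[(D(u_1)-D(|v|))\,\psi(|v|)\big]>0 .$$

**Case $k>1$.** By (D5), $\tau^2>4\sigma^2>4\tau$, so $\tau>4$. Split (D4) as $N_++N_-$ according to the sign of $v$.

*Positive margins.* Integration by parts gives
$$N_+=\int_0^\infty b\,\Big[b-\frac{v^2(b-v)\,\omega'}{\sigma^2}\Big]\gamma(v-b)\,dv,\qquad 0<\omega'\le1+b .$$
The bracket is positive when $v\ge b$. When $v<b$, it suffices by (D5) to check that $v^2(b-v)(1+b)\le\tau b$.

- For $v\ge1$, the left side is at most $v^2b^2\le\tau v^2e^{-v}b\le\tau b$.
- For $v<1$, it is at most $b(1+\tau/2)\le\tau b$.

So $N_+>0$.

*Negative margins.* Write $v=-u$ and $q=1/(1+e^u)$. Then $b=\tau(1-q)\ge\tau/2$ and $db/du=bq$. With $W(u)=b\,\gamma(u+b)$,
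$$N_-=\int_0^\infty\big(b-2u-u^2q\big)\,W\,du .$$
Since $b^2\ge\tau^2/4>\sigma^2$,
$$\frac{W'}W=q-\frac{(u+b)(1+bq)}{\sigma^2}\le-\frac b{\sigma^2}\le-\frac{4(1-q)}\tau .$$
The identity $\int_0^\infty W=-\int_0^\infty uW'$ then gives $\int_0^\infty\big(\frac\tau2-2u(1-q)\big)W\,du\ge0$. Subtracting this integral from $N_-$,
$$N_-\ge\int_0^\infty\Big(b-\frac\tau2-(2u+u^2)q\Big)W\,du .$$
The integrand is nonnegative, because $\tau>4$ implies
$$b-\frac\tau2=\frac\tau2(e^u-1)\,q\ge(2u+u^2)\,q .$$

Thus $N>0$ in both cases, which completes the proof of Theorem 3. ∎

### 4. The rescaling constant

For the logistic loss and any $h\in(0,1/2)$, let $(V,\sigma)$ be optimal in (2). At fixed $\sigma$, the problem is convex and strictly feasible, and the loss is strictly decreasing. So $V$ has the form (D1) for some multiplier $w>0$, and $\mathbb E[b^2]=h\sigma^2$.

Rescaling $(V,\sigma)$ preserves feasibility, so $\mathbb E[vb]=0$. Gaussian integration by parts then gives $\mathbb E[D]=-\mathbb E[b\omega]/\sigma^2=h$. The equations $\mathbb E[b^2]=h\sigma^2$ and $\mathbb E[D]=h$ are (23)–(24) of [9]. By Theorem 1 there, their positive solution is unique and $w(h)=\sigma^2/\tau$ is the rescaling constant. By (D5), $w(h)>1$.

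Now vary $w$ in (D1) with $\sigma$ fixed. The point $(\|Z-v/\sigma\|^2,\mathbb E\phi(v))$ traces a smooth curve whose first coordinate has nonzero derivative. This curve lies above the graph of $\mathcal E$ and touches it at $h$, where its slope is $-w(h)/2$ by (D1). Hence $-w(h)/2$ is a supergradient of the concave function $\mathcal E$ at $h$. Strict concavity makes $w$ strictly increasing, and integration gives
$$2\big(\log2-\mathcal E(h)\big)=\int_0^hw(\eta)\,d\eta .$$
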